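\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,cite}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Sym}{\mathrm{Sym}(d)}
\newcommand{\MY}{\mathcal{M}_Y(\alpha_-,\alpha_+)}
\newcommand{\Hper}{H^1_\#(Y)^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\feps}{\bm{\varepsilon}}
\newcommand{\beps}{\bar{\bm{\varepsilon}}}
\newcommand{\ftau}{\bm{\tau}}
\newcommand{\fxi}{\bm{\xi}}
\newcommand{\fnu}{\bm{\nu}}
\newcommand{\fom}{\bm{\omega}}
\newcommand{\fGamma}{\bm{\Gamma}}
\newcommand{\fu}{\bm{u}}
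\newcommand{\fv}{\bm{v}}
\newcommand{\fx}{\bm{x}}
\newcommand{\fh}{\bm{h}}
\newcommand{\fb}{\bm{b}}
\newcommand{\fD}{\bm{D}}
\newcommand{\fK}{\bm{K}}
\newcommand{\fV}{\bm{V}}
\newcommand{\fW}{\bm{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avg}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Div}{div}

\title{A short proof of the universality of Fourier Neural Operators\\
for periodic homogenization in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A single Fourier Neural Operator (FNO) can solve the cell problem of linear elasticity to a prescribed accuracy for all microstructures whose stiffness lies between two given bounds. Nguyen and Schneider proved this theorem by turning the basic scheme of FFT-based micromechanics into a contractive neural iteration. Their proof needs higher integrability of the exact strain field and sharp Lipschitz bounds for a deep multiplication network.\\
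We give a proof which needs neither. We fix the number of iterations first and choose the network afterwards. A crude $L^4$-bound on finitely many iterates is then sufficient, and the theorem follows from two scalar recursions. The FNO is explicit, uses the ReLU activation and spends one Fourier layer per iteration. All estimates are proved here, using Fourier series and elementary inequalities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{State of the art}
\label{sec:intro_state}

Computational homogenization requires solving a cell problem for each microstructure of interest, so a surrogate which is valid for all microstructures at once is desirable. Fourier Neural Operators (FNOs)~\cite{Li2021} are natural candidates. However, the general approximation theorem for FNOs~\cite{Kovachki2021} controls the worst-case error on compact sets of inputs only, as does its application to homogenization by Bhattacharya et al.~\cite{Bhattacharya2024}. Explicit neural operators may be obtained by unrolling a convergent iteration, see Kovachki et al.~\cite{Kovachki2021} and Marcati-Schwab~\cite{MarcatiSchwab2024} for elliptic problems with compact sets of coefficients, and Furuya et al.~\cite{Furuya2024} for parabolic problems.

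Nguyen-Schneider~\cite{NS} removed the compactness requirement for the cell problem of linear elasticity. They unroll the basic scheme of Moulinec-Suquet~\cite{MS1998} and replace the product of stiffness and strain by a ReLU network. Such a network is accurate for bounded strains only, whereas the strain fields may be unbounded. Their proof, the only one we are aware of, overcomes this obstacle in three stages:
\begin{enumerate}
	\item The exact strain is bounded in $L^p$ for a contrast-dependent exponent $p>2$. This estimate of Meyers type~\cite{Meyers1963} is derived from the $L^p$-theory of Riesz transforms, transference to the torus and Riesz-Thorin interpolation.
	\item The neural iteration is shown to be a contraction. This step rests on $W^{1,\infty}$-estimates~\cite{Guehring2020} for Yarotsky's deep network~\cite{Yarotsky2017}, combined with a cut-off.
	\item The fixed point of the neural iteration is compared to the exact strain, treating the regions of small and large strain separately, and the iterates are compared to this fixed point.
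\end{enumerate}

\subsection{Contributions}
\label{sec:intro_contributions}

We give a shorter, self-contained proof of the theorem of Nguyen-Schneider~\cite[Thm.~1.1]{NS}. The notation is explained in sections~\ref{sec:setup} and~\ref{sec:FNO_defn}.

\begin{thm}\label{thm:main}
	Let a periodic cell $Y$, stiffness bounds $0<\alpha_-<\alpha_+$, a strain bound $\eps_0>0$ and a tolerance $\delta>0$ be given, and let $\mathcal{S}$ denote the solution operator of the cell problem \eqref{eq:cell}. Then there is an FNO $\mathcal{F}:\Sym\times\MY\to\Hper$ with ReLU activation which satisfies
	\begin{equation}\label{eq:main}
		\left\|\mathcal{F}(\beps,\C)-\mathcal{S}(\beps,\C)\right\|_{\Hper}\le\delta
		\quad\text{for all}\quad \|\beps\|\le\eps_0\quad\text{and}\quad \C\in\MY.
	\end{equation}
\end{thm}

As in the original work, the FNO repeats one explicit block and is not trained. We take from Nguyen-Schneider~\cite{NS} the unrolled basic scheme and the idea of controlling large strains by integrability beyond $L^2$. The simplification comes from two observations.
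\begin{enumerate}
	\item Higher integrability is needed for \emph{finitely many iterates} only, and the bound may grow with their number. Thus, any bound for the Eshelby-Green operator on any one space $L^p$ with $p>2$ will do. We take $p=4$, where an argument of M.~Riesz~\cite{Riesz1928} gives a bound in a few lines.
	\item The neural iteration need not contract. We regard it as the exact iteration plus a small residual, so that no neural fixed point and no Lipschitz estimate enter. A network with one hidden layer and without a separate cut-off is then good enough.
\end{enumerate}
Section~\ref{sec:homogenization} recalls the cell problem, section~\ref{sec:FNO} proves the theorem, and section~\ref{sec:ReLU} supplies the network. No result of the article~\cite{NS} is used in the proof.

\section{Homogenization in linear elasticity}
\label{sec:homogenization}

\subsection{The cell problem}
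\label{sec:setup}

Let $Y=[0,L_1]\times\cdots\times[0,L_d]$. The space $\Sym$ of symmetric $d\times d$ tensors carries the Frobenius norm, and linear maps on $\Sym$ carry the induced operator norm. We write $\avg{\cdot}$ for the mean over $Y$ and set $\|f\|_{L^p}=\avg{\|f\|^p}^{1/p}$. Periodic fields are expanded in the modes $e^{\ii\fxi\cdot\fx}$ with frequencies $\fxi$ in the lattice $\Lambda=\prod_{j}(2\pi/L_j)\Z$.

The set $\MY$ consists of all measurable fields $\C$ of self-adjoint linear maps on $\Sym$ whose eigenvalues lie in $[\alpha_-,\alpha_+]$ almost everywhere. The space $\Hper$ comprises the periodic $H^1$-displacements with mean zero. They satisfy Korn's inequality
\begin{equation}\label{eq:Korn}
	\|\fu\|_{\Hper}\le c_Y\,\|\nabla^s\fu\|_{L^2}
\end{equation}
for the symmetrized gradient $\nabla^s$, with a constant which depends on $Y$ only. This follows from Parseval's identity, because $2\|\widehat{\nabla^s\fu}\|^2=\|\fxi\|^2\|\hat\fu\|^2+|\fxi\cdot\hat\fu|^2$ and the non-zero frequencies are bounded away from zero. By the Lax-Milgram lemma, for $\beps\in\Sym$ and $\C\in\MY$, the cell problem
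\begin{equation}\label{eq:cell}
	\Div\,\C:(\beps+\nabla^s\fu)=\bm{0}
\end{equation}
has a unique weak solution $\fu=\mathcal{S}(\beps,\C)\in\Hper$. We denote its strain by $\feps^*=\beps+\nabla^s\fu$.

\subsection{The Lippmann-Schwinger equation}
\label{sec:LS}

Let $\fD$ be the Fourier multiplier with $\hat\fD(\bm{0})=\bm{0}$ and
\begin{equation}\label{eq:D}
	\hat\fD(\fxi)\,\ftau=-\frac{\ii}{\|\fxi\|}\big(2\,\ftau\fnu-(\fnu\cdot\ftau\fnu)\,\fnu\big),
	\qquad \fnu=\frac{\fxi}{\|\fxi\|},\quad \fxi\in\Lambda\setminus\{\bm{0}\}.
\end{equation}
Its symbol is odd, purely imaginary and of order $\|\fxi\|^{-1}$. Hence $\fD$ preserves real fields and maps $L^2(Y;\Sym)$ boundedly to $\Hper$. The Eshelby-Green operator is $\fGamma=\nabla^s\fD$. We need two classical facts about it, which are proved in Appendix~\ref{apx:Gamma}.

\begin{lem}\label{lem:Gamma}
	The operator $\fGamma$ has the following properties.
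	\begin{enumerate}[(i)]
		\item It is the orthogonal projector of $L^2(Y;\Sym)$ onto the subspace $\nabla^s\Hper$.
		\item There is a constant $A=A(d)$ with $\|\fGamma:\ftau\|_{L^4}\le A\,\|\ftau\|_{L^4}$ for all $\ftau\in L^4(Y;\Sym)$.
	\end{enumerate}
\end{lem}

For $\C\in\MY$, we introduce the field
\begin{equation}\label{eq:T}
	\T=\frac{2}{\alpha_++\alpha_-}\,\C-\Id,\quad\text{which satisfies}\quad
	\|\T(\fx)\|\le\gamma:=\frac{\alpha_+-\alpha_-}{\alpha_++\alpha_-}<1\quad\text{a.e.}
\end{equation}
Both the stress $\C:\feps^*$ and the constant $\beps$ are orthogonal to $\nabla^s\Hper$, the former by eq.~\eqref{eq:cell}. Lemma~\ref{lem:Gamma}(i) thus gives $\fGamma:\C:\feps^*=\bm{0}$ and $\fGamma:\feps^*=\feps^*-\beps$. These identities combine to the Lippmann-Schwinger equation
\begin{equation}\label{eq:LS}
	\feps^*=\beps-\fGamma:\T:\feps^*.
\end{equation}

\section{Fourier neural operators via the basic scheme}
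\label{sec:FNO}

\subsection{Fourier neural operators}
\label{sec:FNO_defn}

An FNO is composed of a pointwise lifting, finitely many layers
\begin{equation}\label{eq:layer}
	\fv\mapsto\sigma(\fW\fv+\fb+\fK\star\fv),\qquad \fv\in L^2(Y;\R^{d_v}),
\end{equation}
and an output map. Here, $\fW$ is a matrix, $\fb$ is a bias, $\fK\star$ is a matrix-valued Fourier multiplier which preserves real fields, and the ReLU function $\sigma(s)=\max(s,0)$ acts on each channel.

We use the conventions of Nguyen-Schneider~\cite[\S3.1]{NS}: the multipliers have no frequency cut-off, the activation may skip some channels, and the output map may contain a multiplier. The last two conventions only shorten the notation. As $s=\sigma(s)-\sigma(-s)$, a skipped channel may be stored exactly in two activated ones, and in the same way the output multiplier may be moved into one additional layer.

\subsection{A neural iteration with finitely many steps}
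\label{sec:FNO_iteration}

We replace the double contraction $\T:\feps$ in eq.~\eqref{eq:LS} by maps $\ftau_n$ with the following properties.

\begin{ass}\label{ass:tau}
	The maps $\ftau_n:L(\Sym)\times\Sym\to\Sym$, $n=1,2,\ldots$, are continuous, and there is a constant $a$, independent of $n$, such that
	\begin{align}
		\|\ftau_n(\T,\feps)\|&\le a\,(1+\|\feps\|),\label{eq:growth}\\
		\|\ftau_n(\T,\feps)-\T:\feps\|&\le\frac{a}{n}\,(1+\|\feps\|)^2\label{eq:accuracy}
	\end{align}
	hold for all $\|\T\|\le1$ and all $\feps\in\Sym$.
\end{ass}

With the field $\T$ of eq.~\eqref{eq:T}, the neural version of the basic scheme reads
\begin{equation}\label{eq:iteration}
	\feps^0=\beps,\qquad \feps^{k+1}=\beps-\fGamma:\ftau_n(\T,\feps^k).
\end{equation}

\begin{prop}\label{prop:error}
	Under Assumption~\ref{ass:tau}, the estimate
	\begin{equation}\label{eq:error}
		\|\feps^K-\feps^*\|_{L^2}\le\frac{1}{1-\gamma}\left[\gamma^K\eps_0+\frac{a}{n}\,(1+\eps_0)^2(1+aA)^{2K}\right]
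	\end{equation}
	holds for all $K,n\ge1$, all $\|\beps\|\le\eps_0$ and all $\C\in\MY$.
\end{prop}

\begin{proof}
	Set $\beta_k=1+\|\feps^k\|_{L^4}$ and $e_k=\|\feps^k-\feps^*\|_{L^2}$. We have $\beta_0\le1+\eps_0$, and Lemma~\ref{lem:Gamma}(ii) together with the bound \eqref{eq:growth} gives $\beta_{k+1}\le1+\eps_0+aA\,\beta_k$. By induction, all iterates belong to $L^4$, with
	\begin{equation}\label{eq:beta}
		\beta_k\le(1+\eps_0)(1+aA)^k.
	\end{equation}
	Subtracting eq.~\eqref{eq:LS} from eq.~\eqref{eq:iteration} yields
	\begin{equation}
		\feps^{k+1}-\feps^*=-\fGamma:\Big[\T:(\feps^k-\feps^*)+\big(\ftau_n(\T,\feps^k)-\T:\feps^k\big)\Big].
	\end{equation}
	The projector $\fGamma$ does not increase the $L^2$-norm, and the $L^2$-norm of the function $(1+\|\feps^k\|)^2$ is at most $\beta_k^2$. Hence the bounds \eqref{eq:T} and \eqref{eq:accuracy} imply
	\begin{equation}\label{eq:recursion}
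		e_{k+1}\le\gamma\,e_k+\frac{a}{n}\,\beta_k^2,
		\qquad\text{and therefore}\qquad
		e_K\le\gamma^Ke_0+\frac{a}{n\,(1-\gamma)}\,\max_{k<K}\beta_k^2.
	\end{equation}
	Finally, eq.~\eqref{eq:LS} shows $e_0\le\gamma\|\feps^*\|_{L^2}\le\gamma(e_0+\eps_0)$, so that $e_0\le\eps_0/(1-\gamma)$. Inserting this bound and ineq.~\eqref{eq:beta} into ineq.~\eqref{eq:recursion} proves the claim.
\end{proof}

\subsection{Establishing the main result}
\label{sec:FNO_result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	By Proposition~\ref{prop:ReLU} below, Assumption~\ref{ass:tau} is satisfied by networks with one hidden layer,
	\begin{equation}\label{eq:shallow}
		\ftau_n(\T,\feps)=\fV\sigma(\fW_1\T+\fW_2\,\feps+\fb),
	\end{equation}
	where tensors are identified with their coordinate vectors, and the matrices $\fV,\fW_1,\fW_2$ and the vector $\fb$ depend on $n$ and $d$ only. We store the constant field $\beps$, the field $\T$ and the hidden neurons $\fh$ in the channels and define $\mathcal{F}=\mathcal{P}\circ\mathcal{N}^{\circ K}\circ\mathcal{E}$ by
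	\begin{equation}\label{eq:FNO}
		\begin{aligned}
			\mathcal{E}(\beps,\C)&=(\beps,\T,\bm{0}),\\
			\mathcal{N}(\beps,\T,\fh)&=\big(\beps,\ \T,\ \sigma\big(\fW_1\T+\fW_2(\beps-\fGamma:\fV\fh)+\fb\big)\big),\\
			\mathcal{P}(\beps,\T,\fh)&=-\fD\fV\fh.
		\end{aligned}
	\end{equation}
	The lifting $\mathcal{E}$ is pointwise affine by eq.~\eqref{eq:T}, the map $\mathcal{N}$ is a layer \eqref{eq:layer}, and $\mathcal{P}$ is a Fourier multiplier with values in $\Hper$. Thus, $\mathcal{F}$ is an FNO.

	Let $\fh^k$ be the third component after $k$ layers. Then $\beps-\fGamma:\fV\fh^k=\feps^k$. Indeed, this holds for $k=0$, and if it holds for $k$, then $\fV\fh^{k+1}=\ftau_n(\T,\feps^k)$ by eq.~\eqref{eq:shallow}, so it holds for $k+1$. As $\fGamma=\nabla^s\fD$, we obtain $\beps+\nabla^s\mathcal{F}(\beps,\C)=\feps^K$, and Korn's inequality \eqref{eq:Korn} gives
	\begin{equation}
		\|\mathcal{F}(\beps,\C)-\mathcal{S}(\beps,\C)\|_{\Hper}\le c_Y\,\|\feps^K-\feps^*\|_{L^2}.
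	\end{equation}
	Choose $K$ so large that the first term in the bracket of ineq.~\eqref{eq:error} is at most $(1-\gamma)\delta/(2c_Y)$. Then choose $n$ so large that the same is true for the second term. Neither choice depends on $\beps$ or $\C$, and the estimate \eqref{eq:main} follows.
\end{proof}

\section{Construction of the double contraction with one ReLU layer}
\label{sec:ReLU}

Like Yarotsky~\cite{Yarotsky2017} and Nguyen-Schneider~\cite{NS}, we obtain products from squares by polarization. We approximate $s^2/2$ and the product $tx$ by
\begin{equation}\label{eq:qm}
	q_n(s)=\frac1n\sum_{j=1}^{n^2}\left[\sigma\Big(s-\frac jn\Big)+\sigma\Big(-s-\frac jn\Big)\right]
	\qquad\text{and}\qquad
	m_n(t,x)=\frac{q_n(x+t)-q_n(x-t)}{2}.
\end{equation}
In an orthonormal basis of the space $\Sym$, whose dimension is $N=d(d+1)/2$, we set
\begin{equation}\label{eq:tau}
	\ftau_n(\T,\feps)_i=\sum_{j=1}^N m_n(T_{ij},\eps_j),\qquad i=1,\ldots,N.
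\end{equation}

\begin{prop}\label{prop:ReLU}
	The maps \eqref{eq:tau} have the form \eqref{eq:shallow} and satisfy Assumption~\ref{ass:tau} with $a=2N^2$.
\end{prop}

\begin{proof}
	Each component \eqref{eq:tau} is a finite linear combination of ReLUs of affine functions of $(\T,\feps)$, which is the form \eqref{eq:shallow}. Away from its finitely many kinks, the function $q_n$ has the derivative
	\begin{equation}
		q_n'(s)=\sgn(s)\,\min\left(\frac{\lfloor n|s|\rfloor}{n},\,n\right),
	\end{equation}
	i.e., the number $s$ is rounded towards zero and capped at $\pm n$. The difference $|q_n'(s)-s|$ is at most $1/n$ for $|s|\le n$, and at most $|s|\le s^2/n$ otherwise. Thus,
	\begin{equation}
		|q_n'(s)|\le|s|\qquad\text{and}\qquad|q_n'(s)-s|\le\frac{1+s^2}{n}.
	\end{equation}
	We compare the two integrals
	\begin{equation}
		m_n(t,x)=\frac12\int_{x-t}^{x+t}q_n'(s)\,ds\qquad\text{and}\qquad tx=\frac12\int_{x-t}^{x+t}s\,ds.
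	\end{equation}
	For $|t|\le1$, the interval of integration has length at most two, and $|s|\le1+|x|$ holds on it. Hence
	\begin{equation}
		|m_n(t,x)|\le1+|x|\qquad\text{and}\qquad|m_n(t,x)-tx|\le\frac2n\,(1+|x|)^2.
	\end{equation}
	As $|T_{ij}|\le\|\T\|\le1$ and $|\eps_j|\le\|\feps\|$, summing over the $N^2$ pairs $(i,j)$ gives the bounds \eqref{eq:growth} and \eqref{eq:accuracy}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Choosing the depth before the network reduces the theorem of Nguyen-Schneider to the two recursions in Proposition~\ref{prop:error}. We close with three observations, none of which is needed for the proof.
\begin{enumerate}
	\item The argument also covers the original construction. Parts (i) and (ii) of the assumption made by Nguyen-Schneider~\cite[Assumption~1]{NS}, with cut-off $n$ and tolerance $1/n$, bound the error of their network by $\|\feps\|/n$ for $\|\feps\|\le n$ and by $C\|\feps\|$ otherwise. These bounds imply our Assumption~\ref{ass:tau} with $a=2+C$. So Proposition~\ref{prop:error} applies to their FNO, for any activation they admit, and their Lipschitz condition (iii) is not required for the theorem.
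	\item The longer proof yields more than the theorem states. It shows that the neural iteration converges as $K\to\infty$ for a fixed network, which we do not claim. Also, our hidden layer has $4N^2n^2$ neurons, with $n$ exponential in $K$, so the deep multiplication network remains preferable for computations.
	\item Some control of the strain beyond its $L^2$-norm is inherent in the statement for ReLU. The FNOs \eqref{eq:FNO} are Lipschitz continuous from $L^2$ to $H^1$. For fixed $\beps$, the estimate \eqref{eq:main} therefore makes the map $\C\mapsto\feps^*$ uniformly continuous for the $L^2$-distances. Replace $\C$ by $\alpha_\pm\Id$ on a measurable set $E$, and call the resulting stiffnesses and strains $\C_\pm$ and $\feps_\pm$. Testing the two cell problems against each other gives
	\begin{equation}
		(\alpha_+-\alpha_-)\,\avg{1_E\,\feps_+:\feps_-}=\beps:\avg{\C_+:\feps_+-\C_-:\feps_-}.
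	\end{equation}
	As $|E|\to0$, we have $\C_\pm\to\C$ and thus $\feps_\pm\to\feps^*$ in $L^2$, uniformly in $\C$, and all these fields are bounded in $L^2$. Hence $\avg{1_E\|\feps^*\|^2}\to0$ uniformly in $\C$. In our proof, Lemma~\ref{lem:Gamma}(ii) is the source of this uniform integrability.
\end{enumerate}

\appendix

\section{Estimates for the Eshelby-Green operator}
\label{apx:Gamma}

We prove the two parts of Lemma~\ref{lem:Gamma}. By eq.~\eqref{eq:D}, the symbol of $\fGamma=\nabla^s\fD$ vanishes at $\fxi=\bm{0}$ and otherwise equals
\begin{equation}\label{eq:symbol}
	\hat\fGamma(\fxi):\ftau=\fnu\otimes(\ftau\fnu)+(\ftau\fnu)\otimes\fnu-(\fnu\cdot\ftau\fnu)\,\fnu\otimes\fnu,
	\qquad\fnu=\frac{\fxi}{\|\fxi\|}.
\end{equation}

\begin{enumerate}[(i)]
	\item Formula \eqref{eq:symbol} gives $(\hat\fGamma(\fxi):\ftau)\,\fnu=\ftau\fnu$. For every field $\ftau\in L^2(Y;\Sym)$, the difference $\ftau-\fGamma:\ftau$ is thus divergence-free, i.e., orthogonal to $\nabla^s\Hper$. As $\fGamma:\ftau=\nabla^s\fD\ftau$ lies in this subspace, it is the orthogonal projection of $\ftau$.

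	\item We use M.~Riesz's argument for even exponents~\cite{Riesz1928}, applied to a half-space of frequencies as in Bochner~\cite{Bochner1939}, and average over directions as in the method of rotations of Calder\'on-Zygmund~\cite{CZ1956}. Let $H_{\fom}$ and $R_j$ be the multipliers with the symbols $-\ii\sgn(\fom\cdot\fxi)$ and $-\ii\nu_j$, both set to zero at $\fxi=\bm{0}$. They preserve real trigonometric polynomials.

	Almost every $\fom\in\R^d$ satisfies $\fom\cdot\fxi\ne0$ for all $\fxi\in\Lambda\setminus\{\bm{0}\}$. Fix such a vector and a real trigonometric polynomial $f$, and set $g=H_{\fom}f$. The function $f+\ii g$ is the sum of the constant $\avg{f}$ and of modes with $\fom\cdot\fxi>0$. Products of such modes are of the same kind and have mean zero, so $\avg{(f+\ii g)^4}=\avg{f}^4$. Taking real parts and using $\avg{f}^4\le\avg{f^4}$, we find
	\begin{equation}
		\avg{g^4}=6\avg{f^2g^2}+\avg{f}^4-\avg{f^4}\le6\,\|f\|_{L^4}^2\|g\|_{L^4}^2,
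		\qquad\text{i.e.,}\qquad\|H_{\fom}f\|_{L^4}\le\sqrt6\,\|f\|_{L^4}.
	\end{equation}
	Let $B\subset\R^d$ be the unit ball and $c=\int_B|\omega_j|\,d\fom$, which does not depend on $j$. For $\fxi\neq\bm{0}$, we have $\int_B\fom\sgn(\fom\cdot\fxi)\,d\fom=c\,\fnu$, because the component along $\fnu$ is $\int_B|\fom\cdot\fnu|\,d\fom=c$ and the orthogonal components cancel by reflection. Consequently,
	\begin{equation}\label{eq:Riesz}
		R_jf=\frac1c\int_B\omega_j\,H_{\fom}f\,d\fom,
		\qquad\text{and thus}\qquad\|R_jf\|_{L^4}\le\sqrt6\,\|f\|_{L^4}
	\end{equation}
	by the triangle inequality for integrals. As in Nguyen-Schneider~\cite{NS}, we read off from the symbol \eqref{eq:symbol} that
	\begin{equation}
		(\fGamma:\ftau)_{ij}=-\sum_{k}\big(R_iR_k\tau_{jk}+R_jR_k\tau_{ik}\big)-\sum_{k,\ell}R_iR_jR_kR_\ell\,\tau_{k\ell}.
	\end{equation}
	By the bound \eqref{eq:Riesz}, the claim holds for trigonometric polynomials $\ftau$ with $A=d^2(12d+36d^2)$. It extends to all of $L^4(Y;\Sym)$, since trigonometric polynomials are dense there and $\fGamma$ is continuous on $L^2$. \qed
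\end{enumerate}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Li2021}
Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar, ``Fourier neural operator for parametric partial differential equations,'' in \emph{International Conference on Learning Representations}, 2021.

\bibitem{Kovachki2021}
N.~Kovachki, S.~Lanthaler, and S.~Mishra, ``On universal approximation and error bounds for Fourier neural operators,'' \emph{Journal of Machine Learning Research}, vol.~22, no.~290, pp.~1--76, 2021.

\bibitem{Bhattacharya2024}
K.~Bhattacharya, N.~Kovachki, A.~Rajan, A.~M. Stuart, and M.~Trautner, ``Learning homogenization for elliptic operators,'' \emph{SIAM Journal on Numerical Analysis}, vol.~62, pp.~1844--1873, 2024.

\bibitem{MarcatiSchwab2024}
C.~Marcati and C.~Schwab, ``Expression rates of neural operators for linear elliptic PDEs in polytopes,'' arXiv:2409.17552, 2024.

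\bibitem{Furuya2024}
T.~Furuya, K.~Taniguchi, and S.~Okuda, ``Quantitative approximation for neural operators in nonlinear parabolic equations,'' arXiv:2410.02151, 2024.

\bibitem{NS}
B.~H. Nguyen and M.~Schneider, ``Universal Fourier Neural Operators for periodic homogenization problems in linear elasticity,'' \emph{Journal of the Mechanics and Physics of Solids}, art.~106418, 2026. arXiv:2507.12233.

\bibitem{MS1998}
H.~Moulinec and P.~Suquet, ``A numerical method for computing the overall response of nonlinear composites with complex microstructure,'' \emph{Computer Methods in Applied Mechanics and Engineering}, vol.~157, pp.~69--94, 1998.

\bibitem{Meyers1963}
N.~G. Meyers, ``An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations,'' \emph{Annali della Scuola Normale Superiore di Pisa}, vol.~17, pp.~189--206, 1963.

\bibitem{Guehring2020}
I.~G\"uhring, G.~Kutyniok, and P.~Petersen, ``Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms,'' \emph{Analysis and Applications}, vol.~18, pp.~803--859, 2020.

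\bibitem{Yarotsky2017}
D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, pp.~103--114, 2017.

\bibitem{Riesz1928}
M.~Riesz, ``Sur les fonctions conjugu\'ees,'' \emph{Mathematische Zeitschrift}, vol.~27, pp.~218--244, 1928.

\bibitem{Bochner1939}
S.~Bochner, ``Additive set functions on groups,'' \emph{Annals of Mathematics}, vol.~40, pp.~769--799, 1939.

\bibitem{CZ1956}
A.~P. Calder\'on and A.~Zygmund, ``On singular integrals,'' \emph{American Journal of Mathematics}, vol.~78, pp.~289--309, 1956.

\end{thebibliography}
}

\end{document}
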